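# A SHORT PROOF OF BALL CONVERGENCE FOR NEWTON'S METHOD UNDER GENERAL MAJORANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the ball convergence theorem of Argyros and Ren for Newton's method in Banach spaces, under their two majorant conditions and monotonicity assumptions. As printed, the theorem misstates both the radius of convergence and the radius of uniqueness, as we show by an example. We prove it with the radii indicated elsewhere in their paper, and with one hypothesis fewer. Convergence follows from a single linear identity, with no estimate for the inverse of the derivative and no majorizing sequence. The same identity gives the exact radius of convergence for given Lipschitz and center-Lipschitz constants.

2020 *Mathematics Subject Classification*: 65J15, 47J25.

*Key words and phrases*: Newton's method, Banach space, convergence ball, majorant condition.

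## 1. Introduction

Let $F$ be a continuously Fréchet-differentiable map from an open subset $\mathcal D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$, and let $x^\star$ solve

$$F(x)=0. \tag{1.1}$$

We ask how large an open ball $U(x^\star,\delta)$ can be if Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0) \tag{1.2}$$

is to converge to $x^\star$ from each of its points.

For Lipschitz derivatives the answer is due to Rheinboldt [7] and to Traub and Woźniakowski [8]. Wang [9] and Ferreira [4] replaced the Lipschitz constant by a function, and Ferreira [5] removed the convexity assumption of [4]. A second majorant, centered at $x^\star$, was used to enlarge the ball by Argyros [1], Argyros and Hilout [2], and Argyros and Ren [3]. Our subject is the main result of the last paper, [3, Theorem 2.1].

That theorem is false as printed (Example 3.1), so it cannot be proved literally. Two corrections are needed, and both come from [3] itself. We define the radius of convergence by the quotient that appears in its proof, [3, (2.6)], and the radius of uniqueness as in [3, (2.11)]. No hypothesis is added.

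The usual argument bounds $\|F'(x)^{-1}F'(x^\star)\|$, bounds the linearization error, and multiplies the two. It is followed in [3] and [5], and in short proofs for a single modulus of continuity such as [6, Theorem 5]. In [5] it is completed by a study of a scalar Newton map and a passage to the limit. In [3] it ends with the strict decrease of $\|x_n-x^\star\|$, which by itself does not give convergence to $x^\star$.

We instead leave the new error on both sides of the Newton equation, as in (2.2) below. As a result:

(a) no inverse operator is estimated;

(b) one contraction factor serves for all steps, so no scalar iteration is needed and no limit has to be identified;

(c) convergence and uniqueness both come from one factorization of $F$.

The tools are classical. The averaged derivative $M$ used below is standard (see [3] or [6, (4.3)]), and absorbing a small term into the left side is how the bound in Banach's lemma is usually derived. What we contribute is their shorter arrangement. Section 2 contains the proof, and Section 3 the counterexample and an application.

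## 2. The convergence ball of Newton's method

We keep the labels of the hypotheses in [3]. "Increasing" is taken in the weak sense, and $\sup\emptyset=0$.

**THEOREM 2.1.** *Let $F:\mathcal D\to\mathcal Y$ be continuously Fréchet-differentiable on the open set $\mathcal D\subseteq\mathcal X$, with $F(x^\star)=0$ and $F'(x^\star)$ invertible. Fix $R>0$ and put $\alpha=\sup\{t\in[0,R):U(x^\star,t)\subseteq\mathcal D\}$. Let $f,f_0:[0,R)\to\mathbb R$ be continuously differentiable, and assume that for all $x\in U(x^\star,\alpha)$ and $\theta\in[0,1]$:*

- (H1) $\|F'(x^\star)^{-1}(F'(x)-F'(x^\star+\theta(x-x^\star)))\|\le f'(\|x-x^\star\|)-f'(\theta\|x-x^\star\|)$;
- (H2) $\|F'(x^\star)^{-1}(F'(x)-F'(x^\star))\|\le f_0'(\|x-x^\star\|)-f_0'(0)$;
- (H4) *$t\mapsto f'(t)-f'(\theta t)$ and $f_0'$ are increasing on $[0,R)$;*
- (H6) $f_0'(0)\ge-1$.

*Put $\beta=\sup\{t\in[0,R):f_0'(t)<0\}$ and, in place of* (H3), *define*

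$$c(t)=\int_0^1\bigl(f'(t)-f'(\theta t)\bigr)\,d\theta\quad(0\le t<R),\qquad r(t)=\frac{c(t)}{-f_0'(t)}\quad(0\le t<\beta),$$

$$\gamma=\sup\{t\in(0,\beta):r(t)\le1\},\qquad \delta=\min\{\alpha,\gamma\}.$$

*Then for every $x_0\in U(x^\star,\delta)$ the iterates* (1.2) *exist, lie in $U(x^\star,\delta)$ and converge to $x^\star$. Moreover, $F$ has no zero other than $x^\star$ in $U(x^\star,\lambda)$, where*

$$\lambda=\sup\{t\in(0,\alpha):f_0(t)<f_0(0)\}\ge\min\{\alpha,\beta\}\ge\delta. \tag{2.1}$$

The first lemma contains the idea of the proof. The second only turns the weak inequality defining $\gamma$ into a strict one.

**LEMMA 2.2.** *Let $A,M$ be bounded linear operators on $\mathcal X$ with*

$$\|I-A\|+\|A-M\|\le k<1.$$

*Then $A$ is invertible, and for each $x\in\mathcal X$ the vector $y=x-A^{-1}Mx$ satisfies $\|y\|\le k\|x\|$.*

*Proof.* The series $\sum_{j\ge0}(I-A)^j$ inverts $A$. The equation $Ay=(A-M)x$ can be written

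$$y=(I-A)y+(A-M)x. \tag{2.2}$$

Hence $\|y\|\le k\max\{\|x\|,\|y\|\}$. Since $k<1$, the maximum is $\|x\|$. ∎

**LEMMA 2.3.** *Under* (H4), *the function $\omega=1+f_0'+c$ is increasing, and $\omega(s)<1$ for $0\le s<\gamma$.*

*Proof.* Both $f_0'$ and $c$ are increasing by (H4). Choose $t\in(s,\beta)$ with $r(t)\le1$. Then $\omega(s)\le\omega(t)\le1$. (If $f_0'$ is strictly increasing, the first inequality is strict and we are done.)

Suppose $\omega(s)=1$. Then $c(t)-c(s)=0$, and the integrand of this difference, being continuous and nonnegative, vanishes. So $f'(\theta t)-f'(\theta s)$ does not depend on $\theta$, and taking $\theta=0$ shows that it is zero. Iterating, we get $f'(u)=f'(u(s/t)^n)\to f'(0)$ for all $u\in[0,t]$. Thus $c(s)=0$ and $\omega(s)=1+f_0'(s)<1$, a contradiction. ∎

*Proof of Theorem 2.1.* Replacing $F$ by $F'(x^\star)^{-1}F(x^\star+\cdot)$ only translates the zeros and the iterates, so assume $x^\star=0$ and $F'(0)=I$. For $s=\|x\|<\alpha$ put

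$$A=F'(x),\qquad M=\int_0^1F'(\theta x)\,d\theta .$$

The fundamental theorem of calculus, (H2) with (H6), and (H1) give, respectively,

$$F(x)=Mx,\qquad\|I-A\|\le1+f_0'(s),\qquad\|A-M\|\le c(s). \tag{2.3}$$

Let $\|x_0\|<\delta$ and $k=\omega(\|x_0\|)$. By (2.3) and Lemma 2.3, we have $\|I-A\|+\|A-M\|\le k<1$ whenever $\|x\|\le\|x_0\|$. By Lemma 2.2, the Newton iterate of any such $x$ exists and has norm at most $k\|x\|$. Hence all $x_n$ exist, and

$$\|x_n\|\le k^n\|x_0\|\to0 .$$

Now let $0<s=\|x\|<\lambda$. Since $f_0$ is convex and $f_0(t)<f_0(0)$ for some $t>s$, we have $f_0(s)<f_0(0)$. Averaging the middle bound of (2.3) over the points $\theta x$ gives

$$\|x-F(x)\|\le s\|I-M\|\le s\int_0^1\bigl(1+f_0'(\theta s)\bigr)\,d\theta=s+f_0(s)-f_0(0)<\|x\|,$$

so $F(x)\ne0$. The inequalities in (2.1) hold because $f_0'<0$ on $[0,\beta)$ and $\gamma\le\beta$. ∎

The usual rates of convergence (compare [3, Proposition 2.4] and [5, Theorem 2]) can also be read from (2.2).

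**PROPOSITION 2.4.** *Under the hypotheses of Theorem 2.1, let $s_n=\|x_n-x^\star\|$ with $0<s_0<\delta$. Then $s_{n+1}\le r(s_n)s_n$, and $r(s_n)\to0$. If in addition $f'$ is convex, then with $q=r(s_0)<1$,*

$$s_{n+1}\le\frac q{s_0}\,s_n^2\quad(n\ge0),\qquad s_n\le q^{2^n-1}s_0\quad(n\ge1). \tag{2.4}$$

*Proof.* By (2.2) and (2.3),

$$s_{n+1}\le(1+f_0'(s_n))s_{n+1}+c(s_n)s_n,$$

that is, $s_{n+1}\le r(s_n)s_n$. The function $r$ is continuous with $r(0)=0$, and $q<1$ by Lemma 2.3.

If $f'$ is convex, then for $\theta<1$ its chord slope over $[\theta t,t]$ increases with $t$. So the nonnegative function $c(t)/t$ is increasing, and hence so is $r(t)/t$. Since $s_n\le s_0$, the first inequality in (2.4) follows, and the second follows by induction. ∎

**REMARK 2.5.** Hypothesis (H5) of [3], namely $f_0\le f$ and $f_0'\le f'$, was not needed. The uniqueness argument in [3] rests on its Lemma 2.2, which covers only $U(x^\star,\min\{\alpha,\beta\})$. By (2.1), Theorem 2.1 covers at least that ball. In particular it gives the printed uniqueness ball $U(x^\star,\alpha)$ whenever $\alpha\le\beta$.

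**REMARK 2.6.** In the proof of convergence, (H4) enters only through Lemma 2.3. Without (H4), the proof still works in any ball $U(x^\star,\rho)$ such that $\rho\le\alpha$ and $\omega<1$ on $[0,\rho)$. One takes for $k$ the maximum of $\omega$ on $[0,\|x_0-x^\star\|]$.

If $f_0=f$, $f(0)=0$ and $f'(t)<0$, then $\omega(t)<1$ is equivalent to $f(t)/(tf'(t))-1<1$. So the same proof gives the convergence ball of [5, Theorem 2].

## 3. Applications

**EXAMPLE 3.1** (both corrections are necessary). The statement printed in [3] asserts uniqueness in $U(x^\star,\alpha)$. It also defines $\gamma$ using, in place of $r$, the quotient

$$-\frac{f(v)-f(t)-f'(v)(v-t)}{f_0'(s)},\qquad s=\|x-x^\star\|, \tag{3.1}$$

where $t<v$ and all arguments are less than $\beta$.

We use a function of the kind that shows optimality in [4] and [8]. Take $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$, $x^\star=0$, $R=2$, and

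$$F(x)=x-x|x|,\qquad f(t)=f_0(t)=t^2-t .$$

Since $F'(x)=1-2|x|$, conditions (H1) and (H2) hold with equality. Conditions (H4)–(H6) also hold, with $\alpha=2$ and $\beta=1/2$.

The quotient (3.1) equals $-(v-t)^2/(1-2s)<0$, so the printed radius of convergence is $1/2$. But the Newton map is

$$x\mapsto-\frac{x|x|}{1-2|x|},$$

which interchanges $1/3$ and $-1/3$. Reversing the sign of (3.1) does not help, because its modulus is at most $4/5$ for $t,v,s\le2/5$, a range that still contains this cycle. The printed uniqueness assertion also fails, since $F(\pm1)=0$.

Theorem 2.1 gives $r(t)=t/(1-2t)$, $\delta=1/3$ and $\lambda=1$. In this example neither radius can be increased.

**EXAMPLE 3.2** (two Lipschitz constants). Let $0<L_0\le L$, and suppose that (H1) and (H2) hold with

$$f(t)=\frac L2t^2-t,\qquad f_0(t)=\frac{L_0}2t^2-t .$$

Then $\omega(t)=(L_0+L/2)t$ and $\delta=\min\{\alpha,\,2/(2L_0+L)\}$. This agrees with the radius announced in [3, (3.8)].

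Lemma 2.2 gives more. Normalize as in Section 2. Using either (H1) once or (H2) twice, we get

$$\|F'(x)-F'(\theta x)\|\le\min\{L(1-\theta),\,L_0(1+\theta)\}\,\|x\| .$$

The two terms are equal at $\theta=(L-L_0)/(L+L_0)$. Integration gives $\|A-M\|\le\kappa\|x\|$, where

$$\kappa=\int_0^1\min\{L(1-\theta),\,L_0(1+\theta)\}\,d\theta=\frac L2-\frac{(L-L_0)^2}{2(L+L_0)} .$$

We may therefore take $k=(L_0+\kappa)\|x_0\|$. So Newton's method converges to $x^\star$ from every point of $U(x^\star,\min\{\alpha,\rho\})$, where

$$\rho=\frac1{L_0+\kappa}=\frac{2(L+L_0)}{L_0(5L+L_0)} . \tag{3.2}$$

For $L_0=L$ this is the radius $2/(3L)$ of [7], [8]. For $L_0<L$ it is strictly larger than $2/(2L_0+L)$.

No larger radius is valid for all maps with these constants. To see this, let $F:\mathbb R\to\mathbb R$ be the odd function with $F'(x)=1+g(|x|)$, where

$$g(s)=\begin{cases}\min\{L_0s,\ L(\rho-s)-L_0\rho\},&0\le s\le\rho,\\ -L_0\rho,&s\ge\rho .\end{cases}$$

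The function $g$ is $L$-Lipschitz. Also $|g(s)|\le L_0s$, because $L(\rho-s)-L_0\rho\ge-L_0s$ on $[0,\rho]$. Hence $F'(0)=1$, and (H1) and (H2) hold. At $x=\rho$ we have

$$A=1-L_0\rho=\kappa\rho>0,\qquad M-A=\int_0^1\bigl(g(\theta\rho)+L_0\rho\bigr)\,d\theta=\kappa\rho .$$

Thus $M=2A$, and the Newton map sends $\rho$ to $-\rho$. Since $F$ is odd, the iterates cycle.

**EXAMPLE 3.3.** For $F(x)=e^x-1$ on $(-1,1)$, with $x^\star=0$ and $R=1$, one may take $L_0=e-1$ and $L=e$, as in [3, Example 3.5]. Theorem 2.1 gives the radius $2/(3e-2)\approx0.3249$ found there, while (3.2) gives

$$\rho=\frac{2(2e-1)}{(e-1)(6e-1)}\approx0.3373 .$$
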